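# Cheeger inequalities for strategic clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If the nodes of a graph choose their own clusters, is there a utility under which *every* stable outcome is a good clustering? We show that there is, when closeness is measured by random walks and nodes can move in groups. Call a partition *stable* if no group can move to a common cluster so that every mover gains and total welfare rises; there are no side payments. For our utilities, stable partitions always exist, are Nash equilibria, and include all strong Nash equilibria.

Suppose that a graph can be partitioned into sets of volume at most $\delta$ and conductance at most $\varepsilon$. Under a PageRank utility with parameters set from $\varepsilon$ and $\delta$, every stable partition has clusters of volume at most $4\delta$ and cuts an $O(\varepsilon^{1/3})$ fraction of the edges, whatever the number of nodes or clusters. Under a parameter-free hitting-time utility with at most $k$ clusters, if the graph has a balanced cut of conductance $\varepsilon$, then every stable partition is nontrivial and has sparsity $O(\min\{\sqrt{k\varepsilon},\varepsilon^{1/3}\})$. This second bound is tight on weighted graphs for every $k$. In contrast, the closeness and modified fractional utilities have strong equilibria of constant conductance on graphs with $\varepsilon\to0$.

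## 1 INTRODUCTION

When the nodes of a network are people, a clustering survives only if they are willing to stay where it puts them. Stoica and Papadimitriou [20] proposed judging a utility by the conductance of the equilibria it induces. They introduced the *closeness* utility, a node's degree in her cluster divided by her total distance to its members. In their experiments, its equilibria come close to spectral clustering. They asked which reasonable utility harms quality least, and left open a theoretical connection between equilibria and classical clustering objectives.

The difficulty is that no node cares about conductance. Spectral algorithms obtain Cheeger's inequality by sweeping over thresholds and keeping the best cut. In a game nobody performs the sweep, and a boundary may settle in a dense part of the graph. We show that the threat of group deviations can replace the sweep. Our utilities are *additively separable*: each node assigns a fixed value to every other node, and adds up these values over her cluster.

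### 1.1 Our contributions

**Hedonic games.** Under *PageRank closeness*, a node receives the probability that a random walk from her ends in her cluster, minus a charge for the cluster's volume. The number of clusters is unrestricted. Theorem 3.1 shows that every stable partition has small clusters around every sufficiently small set of conductance at most $\alpha$, and cuts only an $O(\alpha^{1/3})$ fraction of that set's edges. Here $\alpha$ is the walk's stopping rate. The guarantee holds for all such sets at once, even overlapping ones.

**Games with at most $k$ clusters.** Under *hitting-time closeness*, a node likes those whose random walks reach her sooner than average. This utility has no parameters. For graphs with a balanced cut of conductance $\varepsilon$, we determine the worst sparsity of a stable partition up to a constant factor: it is $\Theta(\min\{\sqrt{k\varepsilon},\varepsilon^{1/3}\})$ (Theorems 4.1 and 4.2; the lower bound uses weighted graphs and small $\varepsilon$). For $k=2$, strong Nash equilibria exist, and all of them have conductance $O(\sqrt\varepsilon)$.

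**Comparing utilities.** No such guarantee holds for closeness or the modified fractional utility, even at strong equilibria. Nor does it hold for hitting-time closeness if only single nodes may deviate.

**Dynamics.** On unweighted graphs, the hitting-time guarantee is reached in randomized polynomial time, from any starting partition, by moves that benefit every mover (Theorem 5.1).

Both upper bounds rest on one dichotomy. Few cut edges join nodes that strongly prefer their own sides, because such edges carry a large share of a bounded flow. And few nodes are nearly indifferent, because a large indifferent group would attract itself and move.

## 2 RELATED WORK

Symmetric additively separable games have a potential, and hence Nash equilibria [7]. The potential argument for strong equilibria with two strategies is also standard [4, 12]. Price of anarchy bounds for clustering games [11, 13] and modified fractional games [16] concern the players' own welfare. Nash equilibria of the modified fractional game with $k$ clusters have been studied as *$k$-community structures*, with a focus on existence and computation [6]. We know of no earlier worst-case conductance bound for the equilibria of an additively separable game.

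The welfare functions of our games are variants of Markov stability [9], and the reading of modularity-type objectives as hedonic games appears in [5]. What is new here is the guarantee on their stable outcomes.

Cheeger's inequality [8] and its higher-order versions [14, 15] construct good cuts by rounding eigenvectors. Related results use PageRank [3] and effective resistance [2, 19]. The guarantees of [3] and of the small-set expansion algorithm of [18] lose factors that grow with the volume and with $1/\delta$, respectively. Theorem 3.1 has no such loss, but it has a smaller exponent and is not algorithmic.

Our truncated test functions are standard in potential theory. The idea that stability against joint moves depletes the nearly indifferent agents is reminiscent of the Coulomb gap of Efros and Shklovskii [10].

## 3 HEDONIC GAMES AND PAGERANK CLOSENESS

Let $G=(V,E)$ be a connected graph on $n\ge2$ nodes, with symmetric weights $Q(u,v)\ge0$ and possibly loops. We normalize so that the *volumes* $\pi(v)=\sum_uQ(u,v)$ sum to one. The weight of a set of edges counts each edge once. The conductance of $S$ is $\phi(S)=Q(\partial S)/\pi(S)$, and $\mathrm{cut}(\Pi)$ is the weight of the edges between different clusters of a partition $\Pi$. In an unweighted graph, the fraction of edges cut is $2\,\mathrm{cut}(\Pi)$.

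Let $P(u,v)=Q(u,v)/\pi(u)$ and $L=I-P$. Write $\langle f,g\rangle=\sum_v\pi(v)f(v)g(v)$ and $\bar f=\langle f,1\rangle$; norms are taken with respect to $\pi$. Put

$$\mathcal E(f,g)=\langle Lf,g\rangle=\sum_{uv\in E}Q(u,v)\,(f(u)-f(v))(g(u)-g(v)),\qquad \mathcal E(f)=\mathcal E(f,f).$$

If $\theta$ is a nondecreasing 1-Lipschitz function of $f$, then $(\Delta\theta)^2\le\Delta f\,\Delta\theta$ across every edge. Hence

$$\mathcal E(\theta)\le\mathcal E(f,\theta).\tag{1}$$

**The game.** Each node chooses one of $k\geq 2$ clusters, and some clusters may stay empty. The *hedonic game* is the case $k=n+1$, where an empty cluster is always available. Given a self-adjoint operator $K$, define

$$g_C=K1_C,\qquad K(X,Y)=\langle1_X,K1_Y\rangle .$$

A node $v$ in cluster $C$ has utility $U(v)=g_C(v)$. This includes a term for $v$ herself, which does not affect her preferences. The welfare is $W=\langle U,1\rangle=\sum_CK(C,C)$.

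In a *deviation*, a nonempty set $X$ joins a cluster $B$ disjoint from it, possibly an empty one. For $\gamma\ge0$, the deviation is *$\gamma$-profitable* if every node of $X$ gains more than $\gamma$ and $W$ rises by more than $\gamma\pi(X)$. A partition is *$\gamma$-stable* if it has no such deviation, and *stable* if it is 0-stable. The condition on $W$ only enlarges the class of partitions that our theorems cover.

A partition is a *strong Nash equilibrium* if no set of nodes can change clusters, in any way, so that all of them gain strictly. Such a partition is clearly stable.

**Proposition 3.1.** *Stable partitions exist, and they are Nash equilibria. For $k=2$, strong Nash equilibria exist.*

*Proof.* A welfare maximizer is stable. If a single node $v$ moves, the symmetry of $K$ shows that $W$ changes by $2\pi(v)$ times her gain, so stable partitions are Nash equilibria. If $k=2$ and a set $D$ switches sides, only pairs with exactly one end in $D$ are joined or separated. Then $W$ changes by twice the $\pi$-weighted total gain of $D$, so a welfare maximizer is a strong equilibrium. □

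**The utility.** For $0<\alpha\le1$, let $R=\alpha(\alpha I+L)^{-1}$ and $p_C=R1_C$. Then $p_C(v)$ is the probability that a walk from $v$, stopping before each step with probability $\alpha/(1+\alpha)$, ends in $C$. For $\rho>0$, *PageRank closeness* is given by $Kf=Rf-\rho\bar f$, that is,

$$g_C(v)=p_C(v)-\rho\,\pi(C).$$

**Theorem 3.1.** *Let $\Pi$ be a stable partition of the hedonic game with PageRank closeness. For every nonempty set $S$ with $\phi(S)\le\alpha$ and $\pi(S)\le1/(4\rho)$:*

*(a) Every cluster that meets $S$ has volume at most $1/\rho$.*

*(b) The edges inside $S$ that are cut by $\Pi$ have weight at most $12\,\alpha^{1/3}\pi(S)$.*

**Corollary 3.1.** *Suppose that $V$ can be partitioned into sets of volume at most $\delta$ and conductance at most $\varepsilon\in(0,1]$. Take $\alpha=\varepsilon$ and $\rho=1/(4\delta)$. Then every stable partition $\Pi$ has clusters of volume at most $4\delta$, and*

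$$\sum_{C\in\Pi}\pi(C)\phi(C)=2\,\mathrm{cut}(\Pi)\le25\,\varepsilon^{1/3}.$$

The corollary follows by summing (b) over the given sets, since the edges between them have weight at most $\varepsilon/2$.

Stability enters our proofs only through the next lemma, which holds for every $K$ and $k$. It says that a group whose members attract each other strongly on average contains a subgroup in which each member gains.

**Lemma 3.1.** *Let $\Pi$ be $\gamma$-stable, let $B$ be a cluster, and let $X$ be disjoint from $B$. If $K(Y,Y)\ge0$ for all $Y\subseteq X$, then*

$$K(X,X)\le2\,\langle1_X,\;U-g_B+\gamma\rangle.\tag{2}$$

*Proof.* Put $F(Y)=K(Y,Y)-2\langle1_Y,U-g_B+\gamma\rangle$, and suppose that $F(X)>0$. Starting from $X$, delete nodes one at a time as long as some deletion does not decrease $F$. We end at a nonempty $Y$ with $F(Y)>0$ and, for all $v\in Y$,

$$0<F(Y)-F(Y\setminus\{v\})=2\pi(v)\big(g_Y+g_B-U-\gamma\big)(v)-K(\{v\},\{v\}).$$

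The subtracted term is nonnegative, so $g_{B\cup Y}(v)>U(v)+\gamma$. Thus every node of $Y$ gains more than $\gamma$ when $Y$ joins $B$. This move changes the welfare by

$$K(Y,Y)-2\langle1_Y,U-g_B\rangle+\sum_{A\ne B}K(Y\cap A,Y\cap A)\;\ge\;F(Y)+2\gamma\pi(Y).$$

The deviation is therefore $\gamma$-profitable, a contradiction. □

Taking $X=\{v\}$ shows that, if $K(\{v\},\{v\})\ge0$, then

$$g_B(v)\le U(v)+\gamma\quad\text{for every cluster }B.\tag{3}$$

For a cut edge $uv$ with $u\in A$ and $v\in B$, define its *tension* to be

$$\big(U(u)-g_B(u)\big)+\big(U(v)-g_A(v)\big).$$

The contribution of this edge to $\sum_C\mathcal E(g_C,1_C)$ is $Q(u,v)$ times its tension.

*Proof of Theorem 3.1.* Let $\mathcal N(\psi)=\langle\psi,R^{-1}\psi\rangle=\|\psi\|_2^2+\mathcal E(\psi)/\alpha$. By Cauchy–Schwarz,

$$\langle1_X,\psi\rangle^2\le\langle1_X,R1_X\rangle\,\mathcal N(\psi).$$

We have $\mathcal N(1_S)\le2\pi(S)$. So every $X\subseteq S$ satisfies $\langle1_X,R1_X\rangle\ge\pi(X)^2/(2\pi(S))\ge2\rho\pi(X)^2$. Thus $K(X,X)\ge\frac12\langle1_X,R1_X\rangle$, and

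$$K(X,X)\ge\frac{\langle1_X,\psi\rangle^2}{2\mathcal N(\psi)}\qquad(X\subseteq S,\ \psi\ne0).\tag{4}$$

In particular, (2) and (3) apply inside $S$ with $\gamma=0$. Taking $B=\emptyset$ in (3) gives $U\ge0$ on $S$. Since $p_C\le1$, this proves (a).

For (b), set $m=\alpha^{1/3}$ and $\tau=\alpha^{2/3}/2\le m/2$.

*Edges of high tension.* Since $Lg_C=\alpha(1_C-p_C)$ and $p_C\ge0$,

$$\sum_C\mathcal E(g_C,1_{C\cap S})\le\alpha\pi(S).$$

On the left, each cut edge inside $S$ contributes its weight times its tension, which is nonnegative by (3). Each edge of $\partial S$ contributes at least minus its weight, because $0\le p_C\le1$. Other edges contribute zero. As $Q(\partial S)\le\alpha\pi(S)$, the cut edges inside $S$ of tension greater than $\tau$ have weight at most $2\alpha\pi(S)/\tau$.

*Nodes of low utility.* Let $X_0=\{v\in S:U(v)<m\}$. Use (4) with $\psi=1_S$, and (2) with $B=\emptyset$. This gives $\pi(X_0)^2/(4\pi(S))\le2m\pi(X_0)$, so $\pi(X_0)\le8m\pi(S)$.

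*Nearly indifferent nodes.* For each cluster $B$, let

$$X_B=\{v\in S\setminus B:\ U(v)\ge m,\ U(v)-g_B(v)\le\tau\}.$$

Put $t=m/2$ and $\psi=1_S\cdot\min(p_B,t)$. On $X_B$ we have $p_B\ge g_B\ge t$, so $\psi=t$ there. To bound $\mathcal N(\psi)$, start from $R^{-1}p_B=1_B$, which gives

$$\langle p_B,\psi\rangle+\mathcal E(p_B,\psi)/\alpha=\langle1_B,\psi\rangle\le t\,\pi(B\cap S).$$

Here $\langle p_B,\psi\rangle\ge\|\psi\|_2^2$. Across edges inside $S$, we have $\Delta p_B\,\Delta\psi\ge(\Delta\psi)^2$. For an edge $uv$ with $u\in S$ and $v\notin S$, we have $(p_B(u)-p_B(v))\psi(u)\ge\psi(u)^2-t\,p_B(v)$. Therefore

$$\mathcal N(\psi)\le t\,w_B,\qquad w_B:=\pi(B\cap S)+\frac1\alpha\sum_{u\in S,\,v\notin S}Q(u,v)\,p_B(v).$$

If $X_B\neq\emptyset$, then (4) and (2) give $t\,\pi(X_B)^2/(2w_B)\le2\tau\pi(X_B)$. So in all cases $\pi(X_B)\le8\tau w_B/m$. Since $\sum_Bp_B=1$, we have $\sum_Bw_B\le2\pi(S)$, and hence

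$$\sum_B\pi(X_B)\le16\tau\pi(S)/m.$$

This is the step that removes the dependence on the number of clusters.

Finally, a cut edge inside $S$ of tension at most $\tau$ has both ends in $X_0\cup\bigcup_BX_B$. Such edges weigh at most half the volume of this union. In total, the cut edges inside $S$ weigh at most

$$\Big(\frac{2\alpha}\tau+4m+\frac{8\tau}m\Big)\pi(S)=12\,\alpha^{1/3}\pi(S).\qquad\square$$

## 4 COMPARING UTILITIES BY THEIR WORST EQUILIBRIA

PageRank closeness must be told the scale of the communities. We now remove the parameters and allow any $k\ge2$.

*Hitting-time closeness* is given by $K=L^+$, the inverse of $L$ on functions of mean zero, extended by $L^+1=0$. Let $H(w,v)$ be the expected time for a walk from $w$ to reach $v$, and let $H(\pi,v)=\sum_w\pi(w)H(w,v)$. The standard formula for the fundamental matrix [1, Chapters 2–3] gives

$$g_C(v)=\sum_{w\in C}\pi(w)\big(H(\pi,v)-H(w,v)\big).$$

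We will use only that $L^+$ is positive semidefinite, that $Lg_C=1_C-\pi(C)$, and that $\bar g_C=0$ and $\sum_Cg_C=0$.

Since cluster sizes are no longer controlled, we normalize the cut. Let $\sigma=1-\sum_C\pi(C)^2$ be the probability that two random nodes are separated. The *sparsity* of $\Pi$ is $\mathrm{cut}(\Pi)/\sigma$. With two clusters, the conductance of each is at most twice the sparsity.

For a nonzero function $f$ of mean zero, define

$$\Lambda(f)=\frac{\|f\|_1^2}{4\,\mathcal E(f)}.$$

For a unit eigenfunction $f_2$ of the second eigenvalue $\lambda_2$ of $L$, this equals $\|f_2\|_1^2/(4\lambda_2)$. Call $S$ *balanced* if $\frac14\le\pi(S)\le\frac12$. For balanced $S$,

$$\Lambda(1_S-\pi(S))=\frac{\pi(S)(1-\pi(S))^2}{\phi(S)}\ge\frac1{8\phi(S)}.$$

**Theorem 4.1.** *Let $k\ge2$ and $0\le\gamma\le1$, and let $\Lambda=\Lambda(f)$ for any nonzero $f$ of mean zero. Under hitting-time closeness, every $\gamma$-stable partition satisfies*

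$$\mathrm{cut}(\Pi)\le400\,\sigma\min\big\{\sqrt{k/\Lambda},\ \Lambda^{-1/3}\big\},$$

*and $\sigma>0$ if $\gamma<\Lambda/72$. In particular, if $G$ has a balanced set of conductance at most $\varepsilon$, then every stable partition has at least two nonempty clusters and sparsity $O(\min\{\sqrt{k\varepsilon},\varepsilon^{1/3}\})$.*

*Proof.* By Cauchy–Schwarz, for every set $X$ and function $\psi$,

$$\langle1_X,\psi-\bar\psi\rangle^2\le K(X,X)\,\mathcal E(\psi).\tag{5}$$

Put $M=\gamma+\max_Bg_B$ and $t=\Lambda/72$. Then $M\ge0$, because $\sum_Bg_B=0$. By (3), $U+\gamma\le M\le U+2\gamma$. So (2) gives

$$K(X,X)\le2\langle1_X,M-g_B\rangle\qquad\text{whenever }X\cap B=\emptyset.\tag{6}$$

For arbitrary $X$, apply (6) to $X\setminus B$ and sum over all $k$ clusters. Since $M-g_B\ge0$, the right sides add up to at most $2k\langle1_X,M\rangle$. Since $\sum_B1_{X\setminus B}=(k-1)1_X$, convexity shows that the left sides add up to at least $(k-1)^2K(X,X)/k$. Therefore

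$$K(X,X)\le8\langle1_X,M\rangle\qquad\text{for every }X.\tag{7}$$

*Step 1: half of the volume has $M\ge t$.* Scale $f$ so that $\mathcal E(f)=1$ and $\|f\|_1=2\sqrt\Lambda$. Let $X_0=\{M<t\}$. By (7), subsets $Y$ of $X_0$ have $K(Y,Y)\le8t$.

Apply (5) with $\psi=f$ to $X_0\cap\{f\ge0\}$ and to $X_0\cap\{f<0\}$. This gives $\langle1_{X_0},|f|\rangle\le2\sqrt{8t}$. Now apply (5) with $\psi=|f|$ to $X_0$, noting that $\mathcal E(|f|)\le1$. We obtain

$$\pi(X_0)\,\|f\|_1\le3\sqrt{8t}=\sqrt\Lambda,$$

so $\pi(X_0)\le\frac12$. A partition with one nonempty cluster has $M\equiv\gamma$, so it is excluded when $\gamma<t$. The claimed inequality is trivial if $\sigma=0$, and we now assume $\sigma>0$.

*Step 2: sets of low utility attract themselves.* Let $\theta_A$ be $g_A+\gamma$ truncated to $[0,t]$, and let $\psi=\max_A\theta_A=\min(M,t)$. By (1),

$$\mathcal E(\psi)\le\sum_A\mathcal E(\theta_A)\le\sum_A\langle1_A-\pi(A),\theta_A\rangle\le t\sum_A\pi(A)(1-\pi(A))=t\sigma.$$

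Step 1 gives $\bar\psi\ge t/2$. Hence, by (5),

$$K(X,X)\ge\frac{t\,\pi(X)^2}{16\sigma}\qquad\text{if }M\le t/4\text{ on }X.\tag{8}$$

*Step 3: so do sets that value a common cluster.* Let $m>0$, let $B$ be a nonempty cluster, and put $\psi=(m-g_B)_+$. Then $\bar\psi\ge m$. By (1), $\mathcal E(\psi)\le\langle\pi(B)-1_B,\psi\rangle\le\pi(B)\bar\psi$. Hence, by (5),

$$K(X,X)\ge\frac{m\,\pi(X)^2}{\pi(B)}\qquad\text{if }g_B\ge m\text{ on }X.\tag{9}$$

*Step 4: counting the cut edges.* Let $C^*$ be a cluster of largest volume. Every cut edge has an end outside $C^*$, so

$$\mathrm{cut}(\Pi)\le1-\pi(C^*)\le\sigma.\tag{10}$$

Fix parameters $4\le\tau\le m\le t/8$. The weighted sum of all tensions is $\sum_C\mathcal E(g_C,1_C)=\sigma$, and every tension is at least $-2$ by (3). So the edges of tension greater than $\tau/4$ have weight at most $(\sigma+2\,\mathrm{cut}(\Pi))/(\tau/4)\le12\sigma/\tau$.

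Consider any other cut edge $uv$, with ends named so that the cluster $B$ of $v$ is not $C^*$. By (3), $U(u)-g_B(u)\le\tau/4+1$, and hence $M(u)-g_B(u)\le\tau$. Thus $u$ belongs to

$$Y_B=\{u\notin B:\ M(u)-g_B(u)\le\tau\}.$$

Split this set into $Y_B^+=Y_B\cap\{g_B\ge m\}$ and the remainder $Y_B^-$.

By (6) and (9), $\pi(Y_B^+)\le2\tau\pi(B)/m$. By (10), these volumes sum over $B\ne C^*$ to at most $2\tau\sigma/m$.

The sets $Y_B^-$ lie in $Z=\{M\le2m\}$, and $2m\le t/4$. We can bound them in two ways. By (6) and (8), $\pi(Y_B^-)\le32\tau\sigma/t$ for each $B$. By (7) and (8), $\pi(Z)\le256m\sigma/t$. Altogether,

$$\frac{\mathrm{cut}(\Pi)}\sigma\le\frac{12}\tau+\frac{2\tau}m+\frac{\min\{32(k-1)\tau,\ 256m\}}t.$$

The choice $\tau=\sqrt{t/k}$, $m=t/8$ gives at most $44\sqrt{k/t}<400\sqrt{k/\Lambda}$. The choice $\tau=t^{1/3}$, $m=t^{2/3}/8$ gives at most $60t^{-1/3}<400\Lambda^{-1/3}$. Each choice satisfies $4\le\tau\le m\le t/8$ whenever the corresponding claimed bound is below 1. Otherwise that bound follows from (10). □

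Both exponents, and the value of $k$ at which they cross, are correct.

**Theorem 4.2.** *For every $k\ge2$ and $0<\varepsilon\le2\cdot10^{-5}$, there is a weighted graph with a balanced set of conductance at most $\varepsilon$ that has, under hitting-time closeness, a stable partition of sparsity at least $\frac1{100}\min\{\sqrt{k\varepsilon},\varepsilon^{1/3}\}$.*

*Proof.* Let $T=2/\varepsilon$, let $N$ be the largest even integer at most $\min\{k,T^{1/3}\}$, and let $x=\frac1{12}\sqrt{N/T}$. Then $2N/T\le x\le1/(12N)$.

Take *cores* $c_1,\dots,c_N$ and *gates* $b_1,\dots,b_N$, and match the indices in pairs $i\leftrightarrow i'$. Give weight $1/(NT)$ to each edge $c_ib_i$ and to each edge $b_ib_j$ with $i\ne j$. Add $x/(2N)$ to each edge $b_ib_{i'}$. Finally, add loops so that $\pi(c_i)=(1-x)/N$ and $\pi(b_i)=x/N$; this is possible since $x\ge2N/T$.

Any $N/2$ cores form a balanced set of conductance $1/((1-x)T)\le\varepsilon$. The partition into the sets $C_i=\{c_i,b_i\}$ has cut at least $x/4$. Since $N\ge\frac12\min\{k,T^{1/3}\}$, it has the claimed sparsity. It remains to show that it is stable.

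The value of $w$ to $v$ is $\pi(w)\kappa(v,w)$, where $\kappa$ is the Gram matrix, centered at the $\pi$-mean, of points whose squared distances are the effective resistances. Let $\Gamma$ be the pseudoinverse of the combinatorial Laplacian on the gates, and put $D=(1/T+x/N)^{-1}$. Then $96xT\le D\le T/2$, and

$$\Gamma_{ii}=T\big(\tfrac12-\tfrac1N\big)+\tfrac D2,\qquad\Gamma_{ii'}=\Gamma_{ii}-D,\qquad\Gamma_{ij}=-T/N\ \text{ otherwise}.$$

The gates embed as vectors with Gram matrix $\Gamma$. Each core is displaced from its gate by $\sqrt{NT}$ in a new orthogonal direction. Centering gives

$$\kappa(b_i,b_j)=\Gamma_{ij}+(1-x)^2T,\qquad\kappa(b_i,c_j)=\Gamma_{ij}-x(1-x)T,$$

and $\kappa(c_i,c_j)=\Gamma_{ij}-(1-x^2)T\le-T/3$ for $i\ne j$. Moreover $\Gamma_{ii}\ge3NxT$: use $\Gamma_{ii}\ge T/4$ if $N\ge4$, and $\Gamma_{ii}=D/2$ if $N=2$.

Ignoring each node's value for herself, we conclude the following.

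- Every node currently has positive utility, and every gate has utility greater than $2xT$.
- To a core, any set of gates is worth at most $xT$, and each other core at most $-(1-x)T/(3N)<-xT$.
- To $b_i$, each other gate is worth at most $3xT/(2N)$, and each core other than $c_i,c_{i'}$ has negative value.

Suppose that all movers gain in some deviation, and let $C'$ be the cluster they end up in. It cannot contain two cores, since one of them would have moved and lost. A moving gate $b_i$ needs $c_i$ or $c_{i'}$ in $C'$, since otherwise she receives at most $3xT/2$. Hence $C'\subseteq\{c_j,b_j,b_{j'}\}$ for some $j$, with $c_j\in C'$.

If $b_{j'}\in C'$, then she has moved. She loses $(1-x)D/N\ge90xT/N$ by changing cores and gains at most $3xT/(2N)$ from $b_j$, which is a net loss. So $C'\subseteq C_j$, and nobody gains. □

We turn to the utilities of [20]. They have the form

$$\deg_C(v)\Big/\sum_{w\in C\setminus\{v\}}\omega(\mathrm{dist}(v,w)),$$

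with $\omega(1)=1$ and $\omega>0$. Closeness is the case $\omega(d)=d$, and the modified fractional utility is the case $\omega\equiv1$.

**Proposition 4.1.** *Fix $k\ge2$ and any such utility. There are unweighted graphs that can be split into $k$ sets of equal volume and conductance $o(1)$, but that have a strong Nash equilibrium whose $k$ clusters all have conductance $2/9+o(1)$.*

*Proof.* Arrange $3k\ell$ cliques of size $m$ in a cycle, and join consecutive cliques completely. Add $k$ hubs adjacent to all other nodes. Cutting the cycle into $k$ equal arcs, each with one hub, gives conductance $O(1/\ell+k/m)$.

Now group the cliques into consecutive triples, assign the triples to the $k$ clusters cyclically, and give each cluster one hub. As $\ell,m\to\infty$, each cluster's conductance tends to $2/9$.

The diameter is two, so utility is an increasing function of $\deg_C(v)/(|C|-1)$. Suppose that some nodes move and all gain. Hubs already have maximum utility, so they stay. Some cluster $C'$ receives a mover and does not shrink, and a node moving into it must strictly increase her number of neighbors within her cluster.

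A node in the middle clique of a triple already has the maximum, $3m$, so she does not move into $C'$. A node in an outer clique has $2m$. If she moves into $C'$, she loses her whole middle clique and again has at most $2m$. This is a contradiction. □

Group deviations are needed as well.

**Proposition 4.2.** *Let $4$ divide $d$ and let $k=2$. The $d$-dimensional hypercube has a bisection of conductance $1/d$, but under hitting-time closeness it has a Nash equilibrium of conductance $1/4$.*

*Proof.* A coordinate cut has conductance $1/d$. Split the cube instead by the parity of $d/4$ coordinates. This parity is an eigenfunction of $L$ with eigenvalue $1/2$, so $g_A-g_B=2$ on the side $A$, and symmetrically on $B$. A node who moves loses this amount and carries along her value for herself. By transitivity, that value is

$$\frac{\operatorname{tr}L^+}{2^d}=2^{-d}\sum_{j\ge1}\binom dj\frac d{2j}\le2^{-d}\sum_{j\ge1}\binom dj\frac d{j+1}<2.$$

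So no node gains by moving. □

## 5 THE DEVIATION ALGORITHM

Stability quantifies over exponentially many groups, but the proof of Theorem 4.1 uses only a few. This gives efficient dynamics.

**Theorem 5.1.** *Let $G$ be unweighted and $2\le k\le n+1$. Under hitting-time closeness:*

*(a) Every sequence of 1-profitable deviations has length at most $n^5$.*

*(b) Suppose that $G$ has a balanced set of conductance at most $\varepsilon<1/1152$. From any partition, a randomized polynomial-time algorithm finds a sequence of 1-profitable deviations that, with high probability, ends at a nontrivial partition of sparsity $O(\min\{\sqrt{k\varepsilon},\varepsilon^{1/3}\})$. In the final partition, no single node can gain more than 1 by moving.*

*Proof.* We have $\lambda_2\ge1/(2|E|\operatorname{diam}G)\ge n^{-3}$ [8, Lemma 1.9]. Thus $0\le W\le\sum_C\pi(C)/\lambda_2\le n^3$. Each deviation raises $W$ by more than $\min_v\pi(v)\ge n^{-2}$, which proves (a).

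For (b), we use Nesterov's theorem [17]: a positive semidefinite quadratic form can be maximized over $\{-1,1\}^n$ to within any factor below $2/\pi$ in randomized polynomial time. Use it to find a sign vector $s$ for which $\langle s,L^+s\rangle$ is at least half of the maximum, and set $f=L^+s$.

Since $\|f\|_1\ge\langle s,f\rangle=\mathcal E(f)$, we have $\Lambda(f)\ge\langle s,L^+s\rangle/4$. Conversely, for any nonzero $h$ of mean zero, Cauchy–Schwarz shows that the sign vector of $h$ has value at least $4\Lambda(h)$. Hence $\Lambda(f)\ge1/(16\varepsilon)>72$.

Now repeat the following steps, with $\gamma=1$.

1. If a single node can gain more than 1, move her and start again.
2. Compute $X_0$, $Z$ and $Y_B^\pm$ as in the proof of Theorem 4.1, for both choices of $(\tau,m)$.
3. For every cluster $B$, test inequality (2) on $Y_B^+$ and $Y_B^-$. Also test it on $X\setminus B$ for $X$ equal to $X_0$, $X_0\cap\{f\ge0\}$, $X_0\cap\{f<0\}$ and $Z$.
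4. If a test fails, delete nodes as in Lemma 3.1 and carry out the resulting deviation. Otherwise stop.

Every move is 1-profitable, so the algorithm stops in polynomial time by (a). When it stops, step 1 guarantees (3), and step 3 guarantees every other instance of (2) used in the proof of Theorem 4.1. The conclusion of that theorem therefore holds. □

## 6 DISCUSSION

In the worst case, the choice of utility decides whether strategic nodes preserve the cluster structure of a graph. The shortest-path utilities of [20] can lose it even at a strong equilibrium. Random-walk utilities preserve it at every stable outcome, although each node only adds up her own values for the other members of her cluster.

Several questions remain. We have found the exact worst case for hitting-time closeness, but we have not shown that it is the best additively separable utility: can a natural one beat the square root for two clusters, or the cube root for many? Theorem 4.1 allows empty clusters, and Corollary 3.1 controls cluster volumes only up to a factor of four, so a guarantee with exactly $k$ nonempty clusters is still open. We do not give an efficient way to find stable partitions for PageRank closeness. Finally, Proposition 4.2 rules out a guarantee for all Nash equilibria of our hitting-time game, but leaves open whether the equilibria reached from a random start are typically good.
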